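# Sharp Worst-Case Duality Gaps of Monotone Polynomial Separation Functions for Image Regular Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how small the gap in Zhu's Lagrange-type duality for nonconvex vector optimization can be made by polynomial separation functions of degree at most $d$. We consider compact problems with $\ell$ continuous objectives and $m$ continuous constraint functions bounded by one, under a global image regularity condition with a fixed modulus $L$. The gap is measured by the distance between the Pareto values and the values of the dual function. Under Zhu's normalization and monotonicity assumptions, the worst-case gap has the exact order $\min\{1,(\ln 2k)^2/d^2\}$, where $k=\lceil m/\ell\rceil$. It is asymptotic to $L(\ln k)^2/(4d^2)$ when $k$ and $d/\ln k$ tend to infinity. For $m>\ell$, one bilinear problem gives the lower bound for all degrees. On this problem we also replace monotonicity by a weaker inequality that suffices for the duality theorems. For fixed $m>\ell$, the gap then keeps the order $d^{-2}$ if $\ell=1$, but drops to $\exp(-\Theta(d))$ if $\ell\ge2$.

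**Keywords** Image space analysis · Vector optimization · Lagrange-type duality · Monotone polynomial · Image regularity condition

**Mathematics Subject Classification** 49N15 · 90C29 · 90C46 · 41A17

## 1 Introduction

This paper deals with the size of the Lagrange-type duality gap in constrained nonconvex vector optimization. Linear multipliers generally leave a gap in the absence of convexity, and many nonlinear substitutes have been proposed. They include monotone price functions [1], power transformations [2], and augmented and nonlinear Lagrangians [3,4]. It is natural to ask how nonlinear a multiplier must be in order to reach a prescribed accuracy.

The image space analysis (for short, ISA) of Giannessi [5,6] treats these constructions as separations of two sets. For scalar problems, image regularity conditions were studied in [7], and a duality scheme based on regular weak separation functions was given in [8]. Recently, Peng et al. [9] used the ISA to describe all dual solutions for the sharp augmented Lagrangian. For vector problems, Zhu [10], building on [11], obtained weak duality and saddle point theorems for every regular weak separation function satisfying a normalization (Assumption $\mathcal A$) and a monotonicity condition (Assumption $\mathcal B$). He also derived exact penalization from image regularity.

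However, these results do not estimate the gap left by a separation function that is not exact. The closest quantitative work known to us concerns polynomials whose sign describes an intersection of $k$ half-spaces with margin $\varepsilon$. Sums of Chebyshev polynomials achieve this with degree $O(\varepsilon^{-1/2}\ln k)$ [12,13]. For fixed $k$, the construction of Beigel, Reingold and Spielman [14], which rests on Newman's rational approximation [15], needs only degree $O(\ln(1/\varepsilon))$. Sherstov [16] proved that this logarithmic order is optimal for two half-spaces. Thus lower bounds for unrestricted polynomials cannot exclude exponentially small gaps.

Motivated by [10] and [12–16], we show that Assumption $\mathcal B$ does exclude them. Our main tool is a new inequality, by which a monotone polynomial needs degree of order $\varepsilon^{-1/2}\ln k$ for this task, already for the orthant in $\mathbb R^k$, $k\ge2$. We apply it to normalized compact problems that are globally image regular with a fixed modulus. For these we find the order of the worst-case gap in the degree and in the numbers $\ell$ and $m$ of objectives and constraints. We also find the leading constant when $m/\ell$ is large and the degree is large compared with $\ln(m/\ell)$. The duality theorems of [10] use only a weak consequence of Assumption $\mathcal B$. On our extremal example, passing to this consequence gives an exponential improvement if $2\le\ell<m$, and no improvement of the order in the degree if $\ell=1$.

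Section 2 recalls the duality scheme and identifies its polynomial separation functions. Section 3 contains the inequalities for monotone polynomials, and Sect. 4 the estimates of the gap. Section 5 examines Assumption $\mathcal B$, and Sect. 6 concludes.

## 2 Preliminaries and Polynomial Separation Functions

Let $C=\mathbb R^\ell_+$ and $D=\mathbb R^m_+$. Vectors are ordered componentwise, $\|\cdot\|$ is the maximum norm, and $y^+,y^-\ge0$ are the positive and negative parts of $y$. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for the unit vectors. A map is *monotone* iff each component is nondecreasing in each variable. Degree means total degree, and $d\ge1$ is an integer.

Let $h$ be a real polynomial of degree at most $d$ with $|h|\le M$ on an interval $I$ of length $|I|$, and let $T_d$ be the Chebyshev polynomial. We use the inequalities of Chebyshev and Markov [17]:
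$$|h(t)|\le M\,T_d(1+2s)\le M\cosh(2d\sqrt s),\qquad s=\operatorname{dist}(t,I)/|I|,\quad t\in\mathbb R,\tag{1}$$
$$|h'(t)|\le 2d^2M/|I|,\qquad t\in I.\tag{2}$$
Moreover, if $I=[0,1]$, then the coefficient of $t^d$ in $h$ has modulus at most $4^dM$.

For nonempty $Y\subset\mathbb R^\ell$, the set $\operatorname{Inf}Y$ of [4,10] consists of those $z\in\mathbb R^\ell\cup\{\pm\infty\}$ which are limits of points of $Y$ and for which no $y\in Y$ satisfies $y\le z$, $y\ne z$. Here all coordinates of $\pm\infty$ equal $\pm\infty$. Put $\operatorname{Sup}Y=-\operatorname{Inf}(-Y)$. Two elementary facts will be used.

* (F1) If $z\in\operatorname{Inf}Y$ and $y\in Y$, then $z_i\le y_i$ for some $i$.
* (F2) If $Y$ is compact, then $\operatorname{Inf}Y$ is its set of Pareto minimal points, and every $y\in Y$ satisfies $y\ge z$ for some $z\in\operatorname{Inf}Y$.

Consider the problem
$$\text{(VOP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in X,\ g(x)\ge0 .$$
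Throughout, $X$ is a compact subset of a Euclidean space, $f:X\to\mathbb R^\ell$ and $g:X\to\mathbb R^m$ are continuous, and the feasible set $\mathcal R$ is nonempty. Put $\mathcal H=(C\setminus\{0\})\times D$.

**Definition 2.1** [10,11] A map $w:\mathbb R^\ell\times\mathbb R^m\times\Pi\to\mathbb R^\ell$ is a *regular weak separation function* iff
$$\bigcap_{\pi\in\Pi}\{(u,v):w(u,v;\pi)\in C\setminus\{0\}\}=\mathcal H .$$

The assumptions of [10] are the following.

**Assumption $\mathcal A$** For all $u$ and $\pi$, $w(u,0;\pi)=u$. The set $\operatorname{Inf}\{w(u,v;\pi):\pi\in\Pi\}$ equals $\{u\}$ if $v\in D$, and $\{-\infty\}$ otherwise.

**Assumption $\mathcal B$** For every $\pi$, the map $w(\cdot,\cdot;\pi)$ is monotone on $\mathbb R^\ell\times\mathbb R^m$.

Together they imply

**Assumption $\mathcal B'$** For all $u$, all $\pi$ and all $v\in D$, $w(u,v;\pi)\ge u$.

Given a reference point $\bar x\in X$, the Lagrange-type function and the dual function are
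$$\mathcal L_w(x,\pi)=f(\bar x)-w(f(\bar x)-f(x),g(x);\pi),\qquad q_w(\pi)=\operatorname{Inf}\mathcal L_w(X,\pi).$$
Let $\Delta_1=\operatorname{Inf}f(\mathcal R)$ and $\Delta_2=\operatorname{Sup}\bigcup_\pi q_w(\pi)$. The zero duality gap property of [10] means that $\Delta_1\cap\Delta_2\neq\emptyset$. We measure the gap by
$$\operatorname{gap}(w)=\inf\{\|y-z\|:\ y\in\Delta_1,\ z\in q_w(\pi),\ \pi\in\Pi\}.$$
For $\ell=1$, under Assumption $\mathcal A$, this is the usual gap. Points of $\Delta_2$ are limits of dual values, so our lower bounds also hold for $\operatorname{dist}(\Delta_1,\Delta_2)$. Our upper bounds concern $\operatorname{gap}(w)$.

**Definition 2.2** We say that $w$ has *degree at most $d$* iff, for every $\pi$, the components of $w(\cdot,\cdot;\pi)$ are polynomials of degree at most $d$. For a given (VOP), let $\gamma_d$ be the infimum of $\operatorname{gap}(w)$ over all $\bar x\in X$ and all regular weak separation functions of degree at most $d$ that satisfy Assumptions $\mathcal A$ and $\mathcal B$. Define $\gamma'_d$ in the same way with $\mathcal B'$ in place of $\mathcal B$.

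The set $\Pi$ and the dependence on $\pi$ are unrestricted. Clearly $\gamma'_d\le\gamma_d$.

**Lemma 2.1**

(i) *If $w$ has degree at most $d$ and satisfies Assumptions $\mathcal A$ and $\mathcal B$, then $w(u,v;\pi)=u+p_\pi(v)$, where $p_\pi$ is a monotone polynomial map with $p_\pi(0)=0$. In particular, $\mathcal L_w(x,\pi)=f(x)-p_\pi(g(x))$.*

(ii) *Let $\Pi$ be a set of maps $p:\mathbb R^m\to\mathbb R^\ell$ with $p(0)=0$ and $p(D)\subset C$, which contains $v\mapsto\lambda v_j\mathbf 1$ for all $\lambda\ge0$ and all $j$. Then $w(u,v;p)=u+p(v)$ is a regular weak separation function satisfying Assumptions $\mathcal A$ and $\mathcal B'$. It satisfies Assumption $\mathcal B$ if all $p\in\Pi$ are monotone.*

*Proof* (i) Fix $\pi$, $i$ and $v\in D$. On any line parallel to a coordinate axis, $u\mapsto w_i(u,v;\pi)-u_i$ is a nonnegative polynomial with derivative at least $-1$. A nonconstant nonnegative polynomial on $\mathbb R$ has even degree, so its derivative is unbounded below. Hence our function is constant. Thus the polynomial map $w(u,v;\pi)-u-w(0,v;\pi)$ vanishes on $\mathbb R^\ell\times D$, and therefore everywhere.

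(ii) If $v\in D$, then $u$ is the least element of $\{u+p(v):p\in\Pi\}$. If $v_j<0$ for some $j$, then $u+\lambda v_j\mathbf 1\to-\infty$ as $\lambda\to\infty$. These two observations give Definition 2.1 and Assumptions $\mathcal A$ and $\mathcal B'$. The last assertion is obvious. □

Next, we quantify the global form of the image regularity condition in [10, Definition 4.1]. For $\hat x\in\mathcal R$, let $\mathcal K=\{(f(\hat x)-f(x),g(x)):x\in X\}$ and $\mathcal H_u=(C\setminus\{0\})\times\{0\}$.

**Lemma 2.2** *One has $\mathcal H_u\cap\operatorname{cl}\operatorname{cone}(\mathcal K-\operatorname{cl}\mathcal H)=\emptyset$ if and only if, for some $L\ge1$,*
$$\|u^+\|\le L\max\{\|u^-\|,\|v^-\|\},\qquad\forall (u,v)\in\mathcal K.\tag{3}$$

*Proof* The inequality in (3) defines a closed cone which misses $\mathcal H_u$ and is stable under subtraction of $\operatorname{cl}\mathcal H=C\times D$. This proves sufficiency. Conversely, suppose that $(u^n,v^n)\in\mathcal K$ violates (3) with $L=n$, for each $n$. The points $(u^n,-(v^n)^-)/\|(u^n)^+\|$ belong to $\operatorname{cone}(\mathcal K-\operatorname{cl}\mathcal H)$. A subsequence converges to some $(u,0)$ with $u\ge0$ and $\|u\|=1$, which lies in $\mathcal H_u$. □

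**Definition 2.3** For $L\ge1$, let $\mathcal P(\ell,m,L)$ be the class of problems (VOP) such that $\|g\|\le1$ on $X$ and (3) holds at some $\hat x\in\mathcal R$. Let $G_d(\ell,m,L)$ be the supremum of $\gamma_d$ over this class.

*Remark 2.1* Under (3), a point $(u,v)\in\mathcal K$ with $u\ge(L+1)\|v^-\|\mathbf 1$ must have $v^-=0$ and $u=0$. Hence $f(\hat x)$ is a dual value for the monotone piecewise linear map $p(v)=-(L+1)\|v^-\|\mathbf 1$. The gaps found below are therefore caused by the restriction to polynomials.

## 3 Inequalities for Monotone Polynomials

The values of a general polynomial on the coordinate axes say nothing about its size on the diagonal. For monotone polynomials they do. The half-plane argument below is of the kind used for weighted polynomial inequalities; compare [18].

**Lemma 3.1** *Let $P$ be a polynomial of degree at most $d$ which is monotone on $[-1,1]^2$, with $P(0,0)=0$. Put $M=\max\{P(1,0),P(0,1)\}$. Then*
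$$|P(s,s)|\le M\big(\cosh(19d\sqrt{|s|})-1\big),\qquad\forall s\in\mathbb R .$$

*Proof* On $[0,1]$, both $P(\cdot,0)$ and $P(0,\cdot)$ take values in $[0,M]$. By (1), their moduli at $s\in[-1,1]$ are at most $M\exp(2d\sqrt{|s|})$. If $s,t\in[-1,1]$ and $st\le0$, then monotonicity places $P(s,t)$ between $P(s,0)$ and $P(0,t)$.

Fix $\lambda\in[0,1]$ and let $Q(s)=P(\lambda s,(\lambda-1)s)$. It follows that $|Q(s)|\le M\exp(2d\sqrt{|s|})$ for $|s|\le1$. For $|s|>1$, inequality (1) on $[-1,1]$ and the Cauchy–Schwarz inequality give
$$|Q(s)|\le M\exp\Big(2d+2d\sqrt{(|s|-1)/2}\Big)\le M\exp\big(d\sqrt{6|s|}\big).$$
So the last bound holds for all real $s$.

On the closed upper half-plane, let $H(z)=d\sqrt{-12\,\mathrm iz}$, with the principal square root. Then $\operatorname{Re}H(z)\ge d\sqrt{6|z|}$. The function $Qe^{-H}$ is continuous there and holomorphic inside. It tends to zero at infinity and is bounded by $M$ on the real axis. By the maximum principle, and by conjugation for the lower half-plane,
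$$|Q(z)|\le M\exp\big(d\sqrt{12|z|}\big),\qquad\forall z\in\mathbb C .$$

Let $P_n$ be the homogeneous part of $P$ of degree $n\ge1$. The coefficient of $z^n$ in $Q$ is $P_n(\lambda,\lambda-1)$. Cauchy's estimate on the circle $d\sqrt{12|z|}=2n$ yields
$$|P_n(\lambda,\lambda-1)|\le M\frac{(12e^2d^2)^n}{(2n)^{2n}}\le M\frac{(12e^2d^2)^n}{(2n)!},\qquad\forall\lambda\in[0,1].$$
As a polynomial in $\lambda$, $P_n(\lambda,\lambda-1)$ has degree at most $n$, and its coefficient of $\lambda^n$ is $P_n(1,1)$. Since $48e^2<19^2$, the coefficient bound stated after (2) gives $|P_n(1,1)|\le M(19d)^{2n}/(2n)!$. The assertion now follows from $P(s,s)=\sum_{n\ge1}P_n(1,1)s^n$. □

Given $\varepsilon>0$, write $a^j=\mathbf 1-(1+\varepsilon)\mathbf e_j$. This vector has $-\varepsilon$ in position $j$ and ones elsewhere. The next proof combines Lemma 3.1 with two known devices: symmetrization [19], and moment matching at Chebyshev nodes, as used in [20].

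**Theorem 3.1** *Let $k\ge2$ and $0<\varepsilon\le1/2$. Let $p$ be a polynomial of degree at most $d$ which is monotone on $[-1,1]^k$, with $p(0)=0$ and $p(a^j)<0$ for $j=1,\dots,k$. Then $\tau=d\sqrt\varepsilon$ satisfies*
$$k\le8(1+27\tau)e^{2\tau}\qquad\text{and}\qquad\ln(2k)<88\tau .\tag{4}$$

*Proof* Averaging over all permutations of the variables preserves the hypotheses, so we may assume that $p$ is symmetric. By monotonicity, $p$ is negative at every point of $[-1,1]^k$ having a coordinate equal to $-\varepsilon$. Put $N=-p(-\varepsilon\mathbf 1)>0$ and $\Gamma=\cosh(27\tau)$.

First, we bound $p$ from above. For $y\in[-\varepsilon,1]^{k-2}$, let $N_y=-p(-\varepsilon,-\varepsilon,y)\in(0,N]$ and
$$P(s,t)=p(s/2-\varepsilon,\ t/2-\varepsilon,\ y)+N_y .$$
This polynomial is monotone on $[-1,1]^2$, because $\varepsilon\le1/2$. Also, $P(0,0)=0$ and $P(1,0),P(0,1)<N_y$. Since $19\sqrt2<27$, Lemma 3.1 at $s=2\varepsilon$ gives $p(0,0,y)\le(\Gamma-2)N_y$. The choice $y=0$ shows that $\Gamma\ge2$. Consequently,
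$$\tau>\tfrac1{21},\qquad\text{and}\qquad p(0,0,y)\le\Gamma N,\quad\forall y\in[-\varepsilon,1]^{k-2}.\tag{5}$$

Second, we bound $p$ from below. Apply Lemma 3.1 to $P(s,t)=p(s,\dots,s,t,\dots,t)$, where $s$ occurs $\lceil k/2\rceil$ times. Symmetry and monotonicity give $P(0,1)\le P(1,0)$, so $N=|P(-\varepsilon,-\varepsilon)|\le\Gamma P(1,0)$. Hence
$$p(v)\ge N/\Gamma\quad\text{if }v\in[0,1]^k\text{ has at least }k/2\text{ coordinates equal to }1.\tag{6}$$

Third, we prove the first inequality in (4). It is trivial for $k<8$, so let $k\ge8$. Let $t_0<\dots<t_d$ be the points of $[0,1]$ with $T_d(1-2t_i)=(-1)^i$. Lagrange interpolation gives numbers $c_i$ of sign $(-1)^i$ such that $h(-\varepsilon)=\sum_ic_ih(t_i)$ whenever $\deg h\le d$. In particular, $\sum_ic_i=1$ and $\sum_i|c_i|=T_d(1+2\varepsilon)\le e^{2\tau}$. Put
$$\sigma=\sum_ic_i^+=1+\sum_ic_i^-\le e^{2\tau}.$$
With $\delta_t$ denoting a unit mass at $t$, the probability measures
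$$\mu=\frac34\delta_1+\frac1{4\sigma}\sum_ic_i^+\delta_{t_i},\qquad
\nu=\frac34\delta_1+\frac1{4\sigma}\Big(\delta_{-\varepsilon}+\sum_ic_i^-\delta_{t_i}\Big)$$
have the same moments up to order $d$. Let $Y$ and $Z$ be random vectors in $\mathbb R^{k-2}$ with independent coordinates of law $\mu$ and $\nu$, respectively. Then
$$\mathbb E\,p(0,0,Y)=\mathbb E\,p(0,0,Z).$$

The expected number of coordinates of $Y$ different from $1$ is at most $(k-2)/4$. This number therefore exceeds $k/2-2$ with probability at most $(k-2)/(2k-8)\le3/4$. Since $p(0,0,Y)\ge0$, (6) shows that the left-hand side is at least $N/(4\Gamma)$.

On the other hand, $p(0,0,Z)<0$ as soon as one coordinate of $Z$ equals $-\varepsilon$. By (5), the right-hand side is at most
$$\Gamma N\Big(1-\frac1{4\sigma}\Big)^{k-2}\le\Gamma N\exp\Big(-\frac{k-2}{4\sigma}\Big).$$
Thus $k-2\le4\sigma\ln(4\Gamma^2)\le4e^{2\tau}(\ln4+54\tau)$, which implies the first inequality in (4).

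Finally, taking logarithms and using $\tau>1/21$, we get $\ln(2k)\le\ln16+29\tau<88\tau$. □

For the converse we need a monotone substitute for the Chebyshev polynomials of [12,13], with essentially the same growth. We obtain it by integrating a Jackson-type kernel.

For $K\ge1$, let $b(K)$ be the unique $b\ge1$ with $e^{4(b-1)}=Kb^3$. Since $b\le e^{b-1}$, we have $b(K)\le1+\ln K$. Substituting this into the defining equation gives $b(K)=(\frac14+o(1))\ln K$ as $K\to\infty$. We also put
$$r=2\lfloor(d-1)/4\rfloor+1,\qquad\text{so that}\qquad 2r-1\le d\le2r+2\le4r .$$

**Lemma 3.2** *Let $K\ge1$, suppose that $b=b(K)\le r$, and put $\varepsilon=\sinh^2((b+1)/r)$. There is a polynomial $\psi$ of degree at most $d$, monotone on $\mathbb R$, such that*
$$\psi(0)=0,\qquad\psi(1)\le1,\qquad\psi(-s)\le-Ks/\varepsilon\quad\forall s\ge\varepsilon .$$

*Proof* As $r$ is odd, there is a polynomial $U$ of degree $(r-1)/2$ with $U(\sin^2\theta)=\sin(r\theta)/(r\sin\theta)$. Let
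$$\psi(t)=\frac{r^2}2\int_0^tU(s)^4\,ds .$$
This polynomial is monotone and has degree $2r-1$. On $(0,1]$ we have $U(s)^4\le\min\{1,r^{-4}s^{-2}\}$, whence $\psi(1)\le1$. Moreover,
$$U(-\sinh^2\alpha)=\frac{\sinh r\alpha}{r\sinh\alpha}=\frac1r\sum_{|j|\le(r-1)/2}\cosh2j\alpha$$
is positive and nondecreasing in $\alpha>0$. So $-\psi(-s)/s$ is nondecreasing in $s>0$, and it suffices to prove $-\psi(-\varepsilon)\ge K$.

Let $\varepsilon'=\sinh^2(b/r)$. Since $1\le b\le r$,
$$\varepsilon-\varepsilon'=\sinh\frac1r\,\sinh\frac{2b+1}r\ge\frac{2b}{r^2},\qquad
U(-\varepsilon')\ge\frac{\sinh b}{b\sinh1}\ge\frac{e^{b-1}}b .$$
Therefore $-\psi(-\varepsilon)\ge\frac{r^2}2(\varepsilon-\varepsilon')U(-\varepsilon')^4\ge e^{4(b-1)}/b^3=K$. □

The origin is a Pareto maximal point of $\{0,a^1,\dots,a^k\}$. We can now say which degree a monotone polynomial scalarization needs in order to select it.

**Corollary 3.1** *Let $k\ge2$ and $0<\varepsilon\le1/2$. The least degree of a monotone polynomial on $\mathbb R^k$ whose unique maximizer on $\{0,a^1,\dots,a^k\}$ is $0$ equals $\Theta(\varepsilon^{-1/2}\ln k)$, with absolute constants. It equals $(\frac12+o(1))\varepsilon^{-1/2}\ln k$ as $k\to\infty$ and $\varepsilon\to0$.*

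*Proof* The lower bounds follow from (4). If $r\ge(b(k)+1)/\operatorname{arsinh}\sqrt\varepsilon$, then Lemma 3.2 applies with $K=k$ and gives $\psi(-\varepsilon)\le-k$. Hence $p(v)=\sum_j\psi(v_j)$ satisfies $p(a^j)\le-1$. Some degree $d\le2(b(k)+1)/\operatorname{arsinh}\sqrt\varepsilon+3$ meets this requirement on $r$. □

## 4 Sharp Estimates of the Duality Gap

In this section, $L\ge1$ and $k=\lceil m/\ell\rceil$. We begin with the upper bound. Image regularity allows each constraint to be charged to a single objective, so the constraints can be shared among the objectives.

**Theorem 4.1** *Every problem in $\mathcal P(\ell,m,L)$ satisfies $\gamma_d\le L$. If $0<\eta\le1$ and $b=b(k(L+1)/\eta)\le r$, then it also satisfies*
$$\gamma_d\le(L+\eta)\sinh^2\frac{b+1}r .$$

*Proof* Use Lemma 2.1(ii), with $\Pi$ the set of all monotone polynomial maps of degree at most $d$ that vanish at $0$. Let $p\in\Pi$, and let $\hat x$ satisfy (3). By (F2), there is a dual value $z=f(x)-p(g(x))\in q_w(p)$ with $z\le f(\hat x)-p(g(\hat x))\le f(\hat x)$. For $(u,v)=(f(\hat x)-f(x),g(x))$, this reads
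$$f(\hat x)-z=u+p(v)\ge0 .\tag{7}$$
Also, $f(\hat x)\in\Delta_1$ by (3). For $p=0$, (3) and (7) give $\|u\|\le L\|v^-\|\le L$, which is the first assertion.

For the second, take $\psi$ and $\varepsilon$ from Lemma 3.2 with $K=k(L+1)/\eta$. Split $\{1,\dots,m\}$ into possibly empty sets $J_1,\dots,J_\ell$ of size at most $k$, and let
$$p_i(v)=\frac{\eta\varepsilon}k\sum_{j\in J_i}\psi(v_j).$$
Then $p_i\le\eta\varepsilon$ on $[-1,1]^m$, so (7) gives $\|u^-\|\le\varepsilon$.

Suppose that $s=\|v^-\|>\varepsilon$. Choose $j$ with $v_j=-s$, and $i$ with $j\in J_i$. Then
$$u_i\ge-p_i(v)\ge(L+1)s-\eta\varepsilon>Ls,$$
contrary to (3). Hence $\|v^-\|\le\varepsilon$, and (3) yields $\|u^+\|\le L\varepsilon$. By (7), $0\le f(\hat x)-z\le(L+\eta)\varepsilon\mathbf 1$. □

The multiplier in this proof does not depend on the problem, and it works at every point satisfying (3). For the lower bound we use the following problem.

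*Example 4.1* Let $X=[-1,1]^m\times\{y\in\mathbb R^m_+:\sum_jy_j\le1\}$ and
$$f(x,y)=L\langle x,y\rangle\mathbf 1\in\mathbb R^\ell,\qquad g(x,y)=x .$$
The constraints are linear and strictly feasible, and $\Delta_1=\{0\}$. Since $-\langle x,y\rangle\le\|x^-\|$, condition (3) holds at the origin. So this problem belongs to $\mathcal P(\ell,m,L)$.

**Lemma 4.1** *In Example 4.1, fix $w$, $\pi$, a reference point $\bar x\in X$ and $\varepsilon>0$. Put*
$$u^*=f(\bar x)+L\varepsilon\mathbf 1,\qquad p(v)=w(u^*,v;\pi)-u^* .$$
*If $p(v)\ge0$ for some $v\in[-1,1]^m$ with $\min_jv_j\le-\varepsilon$, then every $z\in q_w(\pi)$ has a component at most $-L\varepsilon$.*

*Proof* Choose $j$ with $v_j\le-\varepsilon$, and let $y=(\varepsilon/|v_j|)\mathbf e_j$. Then $(v,y)\in X$ and $f(v,y)=-L\varepsilon\mathbf 1$. Hence $\mathcal L_w((v,y),\pi)=-L\varepsilon\mathbf 1-p(v)\le-L\varepsilon\mathbf 1$, and (F1) applies. □

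The next theorem needs monotonicity only on the range of $g$, and it allows any dependence on $u$.

**Theorem 4.2** *Let $m>\ell$ and $0<\varepsilon\le1/2$, and let $\tau=d\sqrt\varepsilon$ violate at least one inequality in (4). Suppose that, for all $u$ and $\pi$, the map $w(u,\cdot;\pi)$ is polynomial of degree at most $d$, is monotone on $[-1,1]^m$, and satisfies $w(u,0;\pi)=u$. Then $\operatorname{gap}(w)\ge L\varepsilon$ in Example 4.1, for every reference point.*

*Proof* Fix $\pi$ and $\bar x$, and define $p$ as in Lemma 4.1. It suffices to show that $p(a^j)\ge0$ for some $j\in\{1,\dots,m\}$.

Otherwise, each $p(a^j)$ has a negative component. Then there are an index $i$ and a set $J$ of $k\ge2$ indices such that $p_i(a^j)<0$ for all $j\in J$. Set the variables of $p_i$ outside $J$ equal to zero. Lowering these coordinates of $a^j$ from $1$ to $0$ does not increase $p_i$. So the resulting polynomial in $k$ variables satisfies the hypotheses of Theorem 3.1, which contradicts the choice of $\varepsilon$. □

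We can now state the main result.

**Theorem 4.3** (Worst-case duality gap) *For all integers $\ell,m,d\ge1$ and all $L\ge1$, with $k=\lceil m/\ell\rceil$,*
$$L\min\Big\{\frac12,\Big(\frac{\ln 2k}{88\,d}\Big)^2\Big\}\ \le\ G_d(\ell,m,L)\ \le\ L\min\Big\{1,\Big(\frac{32\ln(2kL)}{d}\Big)^2\Big\}.\tag{8}$$
*If $L$ is fixed, $k\to\infty$ and $d/\ln k\to\infty$, then*
$$G_d(\ell,m,L)=(1+o(1))\,\frac{L(\ln k)^2}{4d^2}.\tag{9}$$
*For $m>\ell$, both assertions also hold for the number $\gamma_d$ of Example 4.1.*

*Proof* We first prove the upper bounds. Let $\Lambda=\ln(2kL)$ and $\eta=1$ in Theorem 4.1. Then $b+1\le2+\Lambda\le4\Lambda$. If $d\ge16\Lambda$, then $(b+1)/r\le16\Lambda/d\le1$. Since $\sinh^2t\le2t^2$ on $[0,1]$, we get $\gamma_d\le4L(16\Lambda/d)^2$. Together with $\gamma_d\le L$, which covers $d<16\Lambda$, this gives the upper bound in (8).

In the regime of (9), for each fixed $\eta$ we have $b+1=(\frac14+o(1))\ln k$ and $r=(\frac12+o(1))d$. Thus $G_d\le(L+\eta)(1+o(1))(\ln k)^2/(4d^2)$, and $\eta$ is arbitrarily small.

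Next, let $m>\ell$. Theorem 4.2 with $\varepsilon=\min\{1/2,(\ln(2k)/(88d))^2\}$ gives the lower bound in (8). For (9), fix $0<\theta<1/2$ and take $\varepsilon=(\theta\ln k/d)^2$. Eventually $\varepsilon\le1/2$ and $8(1+27\theta\ln k)k^{2\theta}<k$. Hence $\gamma_d\ge L\theta^2(\ln k)^2/d^2$, and $\theta$ is arbitrarily close to $1/2$.

It remains to prove the lower bound in (8) for $m\le\ell$, that is, for $k=1$. Let $\varepsilon=1/(4d^2)$ and
$$X=\{-\varepsilon,1\},\qquad f(x)=L\min\{x,0\}\mathbf 1,\qquad g(x)=x\mathbf 1 .$$
This problem lies in $\mathcal P(\ell,m,L)$, and $\Delta_1=\{0\}$. By Lemma 2.1(i), $\mathcal L_w(x,\pi)=f(x)-p_\pi(g(x))$.

Let $z\in q_w(\pi)$ and $\delta=\|z\|$. The vector $z$ is one of the two values of $\mathcal L_w(\cdot,\pi)$. By (F1), there is an $i$ such that both values have $i$-th component at least $-\delta$. For $h(t)=(p_\pi)_i(t\mathbf 1)$, this means that $h(1)\le\delta$ and $L\varepsilon\le\delta-h(-\varepsilon)$. Monotonicity gives $0\le h\le\delta$ on $[0,1]$, so $|h(-\varepsilon)|\le\delta\cosh1\le2\delta$ by (1). Therefore $\delta\ge L/(12d^2)$, which is more than required. □

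*Remark 4.1* The functions in [10, Sect. 4] have the form $u+\underline w(v,\pi)\bar e$ with a fixed $\bar e\in\operatorname{int}C$. For them, all components of $p$ have the same sign. The proof of Theorem 4.2 then works with $k=m$, for every $m\ge2$ and every $\ell$. Hence, for fixed $L$, $\ell=m$ and $d\ge\ln m$, restricting the polynomial separation functions to this form increases the worst-case gap by a factor of order at least $(\ln m)^2$.

*Remark 4.2* The objectives in Example 4.1 need not coincide. Replace $f$ by $f(x,y)+\zeta$, where the new variable $\zeta$ ranges over a nonempty compact set $Z\subset\mathbb R^\ell$. Then $\Delta_1=\operatorname{Inf}Z$. The proof of Theorem 4.2, with $u^*-\zeta$ in place of $u^*$, shows that every dual value has distance at least $L\varepsilon$ from every $\zeta\in Z$.

## 5 The Role of the Monotonicity Assumption

The proofs of the duality theorems [10, Theorems 3.1–3.3] use Assumption $\mathcal B$ only through Assumption $\mathcal B'$. In this section we determine, on Example 4.1, what is gained by requiring only $\mathcal B'$.

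The polynomial $S$ below adapts the construction of [14,15]. The last part of the proof is a quantitative form of the classical parity argument showing that an orthant in $\mathbb R^m$ cannot be described by fewer than $m$ polynomial inequalities; see [21]. For a single polynomial, compare also [16].

**Theorem 5.1** *The following assertions hold in Example 4.1.*

(i) *If $\ell=1$, then $\gamma'_d\ge L/(100d^2)$.*

(ii) *If $2\le\ell<m$ and $\kappa=\lfloor\log_2m\rfloor+1$, then*
$$L\,(4m)^{-m(2m\ell d+1)}\ \le\ \gamma'_d\ \le\ mL\,2^{-\lfloor(d-2)/(2\kappa m)\rfloor}.$$

*Proof* (i) Put $\rho=1/(100d^2)$, and suppose that $\mathcal L_w(\cdot,\pi)\ge-L\rho$ on $X$ for some admissible $w$, $\bar x$ and $\pi$. By Assumption $\mathcal A$,
$$w(f(\bar x)+u,t\mathbf e_1;\pi)=f(\bar x)+u+t\,\Phi(u,t)$$
for a polynomial $\Phi$ of degree less than $d$. By Assumption $\mathcal B'$, $\Phi(u,t)\ge0$ for $t\ge0$. Let $h(t)=\Phi(-Lt,t)$. Evaluating $\mathcal L_w$ at $(t\mathbf e_1,0)$ and $(t\mathbf e_1,\mathbf e_1)$, we obtain
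$$t\,\Phi(0,t)\le L\rho,\qquad t\,(h(t)-L)\le L\rho,\qquad\forall t\in[-1,1].$$
The first inequality and (2) on $[0,1]$ give $h(0)=\Phi(0,0)\le2d^2L\rho$. The second gives $h(-2\rho)\ge L/2$, and $0\le h\le2L$ on $[\rho,1]$.

By (1), $|h|\le2L\cosh(0.4)\le3L$ on $[-2\rho,1]$. By (2), $|h'|\le6d^2L$ there. Hence $L/2\le h(-2\rho)\le14d^2L\rho=0.14L$, a contradiction.

(ii) We first prove the upper bound. Let $n=\lfloor(d-2)/(2\kappa m)\rfloor$. Since $\gamma'_d\le\gamma_d\le L$, we may assume that $n\ge1$. Put $\varepsilon=2^{-n}$ and
$$F(t)=\prod_{i=1}^n(t^2+2^{-i}t+4^{-i})^\kappa,\qquad
S(v)=\Big(m-\sum_{j=1}^m\frac{F(-v_j)}{F(v_j)}\Big)\prod_{j=1}^mF(v_j).$$
Then $F>0$ on $\mathbb R$, and $S$ is a polynomial of degree at most $2\kappa mn\le d-2$ with $S(0)=0$.

For $s\ge0$ and $a>0$, the ratio $(s^2+as+a^2)/(s^2-as+a^2)$ is at least $1$, and it is at least $2$ if $a\le s\le2a$. Thus $F(-t)/F(t)\le1$ for $t\ge0$, while $F(-t)/F(t)\ge2^\kappa>m$ for $-1\le t\le-\varepsilon$. It follows that $S\ge0$ on $D$, and that $S<0$ on the compact set
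$$V=\{v\in[-1,1]^m:\min_jv_j\le-\varepsilon\}.$$
Define
$$p_1(v)=L\varepsilon\sum_jv_j,\qquad p_2(v)=\beta S(v)\sum_j(v_j-1)^2,\qquad p_i=0\quad(i>2),$$
where $\beta>0$ is so large that $p_2<-L$ on $V$. By Lemma 2.1(ii), $p$ is a parameter of a regular weak separation function $w$ of degree at most $d$ satisfying Assumptions $\mathcal A$ and $\mathcal B'$.

By (F2), there is a dual value $z=\mathcal L_w((x,y),p)$ with
$$z\le\mathcal L_w((\mathbf 1,0),p)=(-mL\varepsilon,0,\dots,0).$$
Since $f_2\ge-L$, the second component forces $x\notin V$. Hence $\langle x,y\rangle\ge-\varepsilon$. The first component gives
$$\langle x,y\rangle+\varepsilon\sum_j(1-x_j)\le0 .$$
This is impossible if some $x_j<0$. So $x\ge0$, and both terms must vanish. Thus $x=\mathbf 1$, $y=0$ and $\|z\|=mL\varepsilon$, as required.

We now prove the lower bound. Put $n=2m\ell d+1$, $\omega=(4m)^{-m}$ and $\varepsilon=\omega^n$. Take any admissible $w$, $\pi$ and $\bar x$, and define $p$ as in Lemma 4.1. By Assumption $\mathcal B'$, $p\ge0$ on $D$. Components of $p$ that vanish identically may be ignored.

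For $\xi\in\{0,\dots,n+1\}^m$, let $v(\xi)=(\omega^{\xi_1},\dots,\omega^{\xi_m})$. For a component $p_i=\sum_\alpha c_\alpha v^\alpha$, let $\alpha^i(\xi)$ be the lexicographically first exponent maximizing $|c_\alpha|v(\xi)^\alpha$. When $\xi_j$ increases by one, comparison of the two maxima shows that the $j$-th coordinate of $\alpha^i$ cannot increase. If it stays the same, then both exponents are maximizers at both points, so they coincide. Hence $\alpha^i$ changes at most $d$ times along each grid line.

Consequently, at most $2m\ell d\,n^{m-1}<n^m$ points of $\{1,\dots,n\}^m$ have a grid neighbor at which some $\alpha^i$ is different. Choose $\xi\in\{1,\dots,n\}^m$ with no such neighbor, and let $v=v(\xi)\in[\varepsilon,1]^m$.

Fix $i$ and write $\alpha=\alpha^i(\xi)$. Maximality at the two neighbors in direction $j$ gives $|c_{\alpha'}|v^{\alpha'}\le\omega^{|\alpha'_j-\alpha_j|}|c_\alpha|v^\alpha$ for every exponent $\alpha'$. Taking the geometric mean over $j$ and summing over $\alpha'$, we get
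$$\sum_{\alpha'\ne\alpha}|c_{\alpha'}|v^{\alpha'}\le\Big(\Big(\frac{4m+1}{4m-1}\Big)^m-1\Big)|c_\alpha|v^\alpha<|c_\alpha|v^\alpha .$$
So the monomial with exponent $\alpha^i(\xi)$ determines the sign of $p_i$ at all points $(\pm v_1,\dots,\pm v_m)$. Its coefficient is positive, because $p_i(v)\ge0$.

Since $\ell<m$, linear algebra modulo $2$ provides a nonzero $\chi\in\{0,1\}^m$ such that $\langle\alpha^i(\xi),\chi\rangle$ is even for all $i$. The point $v'$ with $v'_j=(-1)^{\chi_j}v_j$ satisfies $p(v')\ge0$ and $\min_jv'_j\le-\varepsilon$. Lemma 4.1 now gives $\gamma'_d\ge L\varepsilon$. □

## 6 Conclusions

For the normalized, globally image regular class $\mathcal P(\ell,m,L)$ with fixed $L$, we determined the order of the worst-case gap left by polynomial separation functions in the duality scheme of [10]. We also determined its leading constant in the regime of (9). The order in the degree is $d^{-2}$, and the numbers of objectives and constraints enter only through $\lceil m/\ell\rceil$. On the extremal bilinear problem with fixed $m>\ell$, replacing Assumption $\mathcal B$ by $\mathcal B'$ leaves this order unchanged for one objective, but gives exponential convergence for two or more. We have not determined the exact dependence on $L$, since the bounds in (8) involve $\ln 2k$ and $\ln(2kL)$, respectively.
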